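# Covering for Set-Valued Mappings without Gfrerer Regularity: A Criterion by Near-Critical Values

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Jelitte have shown that a mapping which is Gfrerer regular in a direction covers balls of radius of order $t^2$ from points at distance $t$ along that direction. We characterize this covering property, in the localized form that their proof yields, for closed-graph mappings definable in a polynomially bounded o-minimal structure, such as semialgebraic ones. It holds if and only if a rate-free openness condition is satisfied and a set of $\kappa$-critical values, defined through the coderivative, has inradius $o(\kappa t^2)$. Gfrerer regularity makes this set empty, whereas the bound $O(\kappa t^2)$ is always true. The characterization fails in every o-minimal structure that is not polynomially bounded. For arbitrary closed-graph mappings that are open outside a negligible set and have few critical values, we show that an averaged form of Gfrerer's bound suffices for covering. Constrained equations and variational inequalities serve as applications.

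**Keywords** Generalized Equation · Covering · Gfrerer Regularity · Near-Critical Value · O-Minimal Structure · Variational Inequality

**Mathematics Subject Classification (2010)** 49J53 · 47H04 · 14P10 · 90C31

## 1 Introduction

Let $\bar u$ solve the generalized equation

$$S(u)\ni\bar y, \tag{1}$$

where the graph of $S:\mathbb R^n\rightrightarrows\mathbb R^m$ is closed around $(\bar u,\bar y)$. We ask which perturbations of $\bar y$ leave (1) solvable near $\bar u$ when $S$ is not metrically regular.

The main result of Izmailov and Jelitte [14, Theorem 3] answers this under a condition due to Gfrerer [11]. Write $K_{\varepsilon,\delta}(\xi;\zeta):=\xi+(\operatorname{cone}(\zeta+\delta\mathbb B)\cap\varepsilon\mathbb B)$, with $\mathbb B$ the closed unit ball. If $S$ is Gfrerer regular relative to $(w,0)$ with $w\ne0$, then every $\alpha>0$ admits $\sigma,\rho,\gamma,\tau>0$ such that

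$$S(\bar u+t(w+\sigma\mathbb B))\cap(\bar y+\rho t\mathbb B)+\gamma t^2\mathbb B\subset S(K_{t,\alpha}(\bar u;w))\qquad\forall t\in[0,\tau]. \tag{2}$$

Since $K_{t,\alpha}$ has radius $t$, the direction has to be scaled so that $\|w\|<1$. The proof in [14] gives a more precise statement, which needs no scaling and implies (2) for such $w$: every $\alpha>0$ admits $\sigma>0$ such that

$$S(\bar u+t(w+\sigma\mathbb B))\cap(\bar y+\sigma t\mathbb B)+\sigma t^2\mathbb B\subset S(\bar u+t(w+\alpha\mathbb B))\qquad\forall t\in(0,\sigma]. \tag{3}$$

This is the property we study.

Gfrerer regularity asks for metric regularity, with modulus $O(1/t)$, at all graph points near the direction. It is not necessary for (3). Moreover, two quadratic mappings can have comparable least singular values at every point near the direction, although only one of them satisfies (3) (Example 1). What separates them is the size of the set of *values* at which the modulus exceeds $1/(\kappa t)$. We measure this set by its inradius, and call a mapping *tame* if it is definable in a polynomially bounded o-minimal structure. Our results are as follows.

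- For tame $S$, property (3) holds if and only if $S$ satisfies a rate-free openness condition and the near-critical values seen from $\bar u+tw$, close to the set to be covered, have inradius $o(\kappa t^2)$ (Theorem 1).
- If moreover $\dim\operatorname{gph}S\le m$, covering in all neighboring directions is characterized in the same way by the least singular value function alone (Theorem 2).
- For tame $S$, together with an openness condition, the bound $O(\kappa^pt^2)$ with $p>1$ characterizes uniform covering with radius of order $\alpha^{p/(p-1)}t^2$ (Theorem 4).
- For any closed-graph $S$ that is almost open and has a thin set of critical values, in the sense defined below, a bound on the *means* of the regularity modulus gives (3) with an explicit radius (Theorem 3). This contains [14, Theorem 3].

Necessity is proved only for tame mappings, and the openness condition is a separate requirement that cannot be dropped (Section 6).

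The covering theorems of [1,2,23] rest on surjectivity conditions of second or higher order and give sufficient conditions. Hölder regularity has been characterized by higher-order variations [5,9], which are primal objects. Dinh and Pham [5] ask for a coderivative characterization of nonlinear openness; Remark 1 gives a partial answer. Lee and Pham [17] show that open semialgebraic mappings are Hölder regular with some exponent, without identifying it.

Near-critical values, and bounds of the type $O(\kappa)$ for them, come from Yomdin's quantitative Sard theorem [24,25]. Ioffe [13] proved the Sard theorem for tame set-valued mappings. For a one-dimensional parameter, integrating the worst regularity modulus is the talweg method of Kurdyka [16]; see also [3,4]. Averaging over a pencil of curves is the classical route to Poincaré and Morrey inequalities [12]. We use all these ideas. To our knowledge, the equivalence between covering and the passage from $O$ to $o$ in Yomdin's bound is new.

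Section 2 collects tools, and Section 3 introduces near-critical values. The main results are in Section 4. Section 5 treats constrained equations, Section 6 discusses the assumptions, and Section 7 deals with variational inequalities.

## 2 Basic Definitions

Balls are closed and have positive radius. We write $|X|$ for the Lebesgue measure of $X$, and $\operatorname{av}_Bg$ for the mean of $g$ over a ball $B$. The *inradius* $\operatorname{inr}X$ is the supremum of the radii of the balls contained in $X$, and is $0$ if there are none. A subset of $\mathbb R^m$ is *thin* if it is a countable union of sets of finite Hausdorff measure $\mathcal H^{m-1}$.

As in [22], $T_X$ and $N_X$ denote the contingent cone and the limiting normal cone, and $T_X(\cdot)^\circ$ is the polar of the former. The coderivative is $D^*S(u|y)(\lambda):=\{\xi\mid(\xi,-\lambda)\in N_{\operatorname{gph}S}(u,y)\}$. The *least singular value function* [15] is

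$$\operatorname{Reg}(u,y):=\inf_{\|\lambda\|=1}\operatorname{dist}[0,D^*S(u|y)(\lambda)],\qquad(u,y)\in\operatorname{gph}S.$$

It is lower semicontinuous on the graph. By the Mordukhovich criterion [22, Theorems 9.40, 9.43], $S^{-1}$ has the Aubin property at $y$ for $u$ exactly when $\operatorname{Reg}(u,y)>0$, and the infimum of its moduli is $1/\operatorname{Reg}(u,y)$. In that case,

$$\limsup_{y'\to y}\frac{\operatorname{dist}[u,S^{-1}(y')]}{\|y'-y\|}\le\frac1{\operatorname{Reg}(u,y)}. \tag{4}$$

Our statements involve only graph points close to $(\bar u,\bar y)$. We therefore intersect $\operatorname{gph}S$ with a small ball around this point and assume throughout that **$\operatorname{gph}S$ is compact**. The function $d_a:=\operatorname{dist}[a,S^{-1}(\cdot)]$ is then lower semicontinuous, and the distance is attained whenever it is finite.

Fix a polynomially bounded o-minimal structure on the real field, and call its sets and mappings *tame*. The semialgebraic sets and the globally subanalytic sets are examples, so analytic data are covered after localization. Anything defined from tame objects by a first-order formula is tame. We use the following standard facts [6,7].

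**(T1)** A bounded tame function on $(0,\tau)$ has a limit at $0$. A positive tame function lies between $t^k$ and $t^{-k}$ for some $k\in\mathbb N$ and all small $t$. If it tends to $0$, it is also less than $t^{1/k}$ for some $k$ and all small $t$.

**(T2)** A tame family of nonempty sets has a tame selection.

**(T3)** In a tame family of sets, the number of connected components is bounded. In a tame family of functions of one variable, each domain splits into a bounded number of points and of intervals on which the function is $C^1$ and monotone.

**(T4)** Tame sets are finite unions of $C^1$ manifolds. A tame mapping on a subset of $\mathbb R^m$ is $C^1$ near all points of its domain outside a tame set of dimension less than $m$. A tame set of dimension at most $m$ is an $m$-dimensional $C^1$ manifold near all its points outside such a set. Tame mappings do not raise dimension, and they lower it if all nonempty fibers are infinite.

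Estimates of the following kind are well known [25]. We include a short proof.

**Lemma 1** *For tame families of sets $X_\theta\subset\mathbb R^m$ and of real functions $f_\theta$ on subsets of $\mathbb R^m$, there is $L>0$ such that, for every $\theta$ and every ball $B$ of radius $\rho$:*

*(a) $|X_\theta\cap B|\le L\,|B|\operatorname{inr}(X_\theta)/\rho$;*

*(b) $\operatorname{av}_B\|\nabla f_\theta\|\le L\,|f_\theta(B)|/\rho$, provided $f_\theta$ is defined on $B$.*

*Proof* (a) Let $h>2\operatorname{inr}X_\theta$. Put $X^0:=X_\theta\cap B$ and $X^i:=\{z\mid z+[0,h]e_i\subset X^{i-1}\}$ for $i=1,\dots,m$. Then $X^m=\varnothing$, since otherwise $X_\theta$ would contain a cube of side $h$. By (T3), each line parallel to $e_i$ meets $X^{i-1}$ in at most $k$ intervals, with $k$ independent of $\theta,B,h$. Hence $|X^{i-1}\setminus X^i|\le kh(2\rho)^{m-1}$. Sum over $i$ and let $h\searrow2\operatorname{inr}X_\theta$.

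(b) By (T3), the integral of $|\partial_if_\theta|$ over any chord of $B$ parallel to $e_i$ is at most $k|f_\theta(B)|$. Apply Fubini's theorem and sum over $i$. □

Next, take $y,y'\in\mathbb R^m$, $r\ge\|y'-y\|$ and $0<\varepsilon\le r$. For $\xi\in\mathbb B$, consider the path

$$\Gamma_\xi(s):=\tfrac{1-s}2\,y+\tfrac{1+s}2\,y'+\big(\varepsilon+(1-|s|)r\big)\xi,\qquad s\in[-1,1]. \tag{5}$$

It joins $y+\varepsilon\xi$ to $y'+\varepsilon\xi$ inside $D:=y+3r\mathbb B$, with speed at most $3r/2$. Integrals over $\Gamma_\xi$ are taken with respect to arc length.

**Lemma 2** *(a) If $Z$ is thin, then $\Gamma_\xi^{-1}(Z)$ is countable for almost all $\xi$. If $\mathcal H^{m-1}(Z)=0$, it is empty for almost all $\xi$.*

*(b) Let $g\ge0$ be a Borel function with $\operatorname{av}_Bg\le A(\rho)$ for all balls $B\subset D$ of radius $\rho\in[\varepsilon,\varepsilon+r]$, where $A$ is measurable. Then*

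$$\frac1{|\mathbb B|}\int_{\mathbb B}\Big(\int_{\Gamma_\xi}g\Big)d\xi\le3\int_\varepsilon^{\varepsilon+r}A(\rho)\,d\rho.$$

*(c) Let $\psi$ be a bounded function that is continuous at all points of $D$ outside an $\mathcal H^{m-1}$-null set, and locally Lipschitz at all points of $D$ outside a closed thin set. If $A$ is as in (b) for $g=\|\nabla\psi\|$, then*

$$\inf_{y'+\varepsilon\mathbb B}\psi-\sup_{y+\varepsilon\mathbb B}\psi\le3\int_\varepsilon^{\varepsilon+r}A(\rho)\,d\rho.$$

*Proof* (a) Put $e:=(y'-y)/(2r)$. For $s\le0$ we have $\Gamma_\xi(s)=y-\varepsilon e+\rho(e+\xi)$ with $\rho=\varepsilon+(1+s)r$. For $\xi\neq-e$, this half of the path thus runs injectively along an open ray issuing from $y-\varepsilon e$. The radial projection from that point to the unit sphere is locally Lipschitz. By Eilenberg's inequality [19, Theorem 7.7], almost every fiber of such a mapping meets a thin set in a countable set and misses an $\mathcal H^{m-1}$-null set. (For $m=1$ this is trivial.) The other half of the path is symmetric.

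(b) For fixed $s$, the mapping $\xi\mapsto\Gamma_\xi(s)$ is a similarity of $\mathbb B$ onto a ball in $D$ of radius $\varepsilon+(1-|s|)r$. By Fubini's theorem, the left-hand side is at most $\frac{3r}2\int_{-1}^1A(\varepsilon+(1-|s|)r)\,ds$, which is the right-hand side.

(c) Set $g:=+\infty$ on a Borel null set outside which $\psi$ is locally Lipschitz and differentiable. By (a), for almost all $\xi$ the function $f:=\psi\circ\Gamma_\xi$ is continuous, and is locally Lipschitz outside a closed countable set. Also $|f'|\le(g\circ\Gamma_\xi)\|\Gamma_\xi'\|$ almost everywhere. If $\int_{\Gamma_\xi}g<\infty$, then $f(s)-\int_{-1}^s(g\circ\Gamma_\xi)\|\Gamma_\xi'\|$ is continuous and is locally nonincreasing outside a countable set. It is therefore nonincreasing. Thus $f(1)-f(-1)\le\int_{\Gamma_\xi}g$ for almost all $\xi$, and (b) applies. □

## 3 Gfrerer's Regularity and Near-Critical Values

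Fix a direction $(w,\eta)\in\mathbb R^n\times\mathbb R^m$, and put

$$U_{t,\delta}:=\bar u+t(w+\delta\mathbb B),\qquad V_{t,\delta}:=\bar y+t(\eta+\delta\mathbb B),$$

$$G_{t,\delta}:=\operatorname{gph}S\cap(U_{t,\delta}\times V_{t,\delta}),\qquad Y_{t,\delta}:=S(U_{t,\delta})\cap V_{t,\delta}.$$

**Definition 1** The mapping $S$ is called

(a) *2-covering* relative to $(w,\eta)$ if every $\alpha>0$ admits $\sigma>0$ such that $Y_{t,\sigma}+\sigma t^2\mathbb B\subset S(U_{t,\alpha})$ for all $t\in(0,\sigma]$;

(b) *asymptotically open* relative to $(w,\eta)$ if every $\alpha>0$ admits $\sigma>0$ such that, for all $t\in(0,\sigma]$,

$$Y_{t,\sigma}\subset\operatorname{cl}\operatorname{int}S(U_{t,\alpha}),\qquad\mathcal H^{m-1}\big(Y_{t,\sigma}\setminus\operatorname{int}S(U_{t,\alpha})\big)=0;$$

(c) *open at* $(u,y)\in\operatorname{gph}S$ if $y\in\operatorname{int}S(u+\varepsilon\mathbb B)$ for all $\varepsilon>0$;

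(d) *almost open on* $G\subset\operatorname{gph}S$ if every point of $G$ is a limit of graph points at which $S$ is open, and the $y$-components of the points of $G$ at which $S$ is not open form an $\mathcal H^{m-1}$-null set.

For $\eta=0$, property (a) is (3). Properties (b)–(d) prescribe no covering radius. If $S$ is almost open on $G_{t,\delta}$ for all small $t$, then it is asymptotically open relative to all directions near $(w,\eta)$. This is the case, for instance, when $S$ is metrically regular at the points of $G_{t,\delta}$, however large the moduli may be.

**Definition 2** For $\kappa\ge0$, the set of *$\kappa$-critical values* is

$$C_{t,\delta}(\kappa):=\{y\mid\exists u:\ (u,y)\in G_{t,\delta},\ \operatorname{Reg}(u,y)\le\kappa t\}.$$

For $\kappa>0$, the set $C_{t,\delta}(\kappa;a)$ of *$\kappa$-critical values seen from* $a\in\mathbb R^n$ consists of all $y$ for which there are $u$ and $\lambda$ with $(u,y)\in G_{t,\delta}$ and

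$$\|a-u\|=d_a(y)>0,\qquad\Big(\frac{a-u}{\|a-u\|},-\lambda\Big)\in T_{\operatorname{gph}S}(u,y)^\circ,\qquad\|\lambda\|\ge\frac1{\kappa t}. \tag{6}$$

Thus (6) says that the problem of projecting $a$ onto $S^{-1}(y)$ has a large Lagrange multiplier. The set $C_{t,\delta}(\kappa)$ is compact and contains $C_{t,\delta}(\kappa;a)$. Right-hand sides without solutions belong to neither set.

Following [11,14], $S$ is *Gfrerer regular* relative to $(w,0)$ if there are $\varepsilon,\delta_0,c>0$ such that

$$\operatorname{dist}[u,S^{-1}(y)]\,\|u-\bar u\|\le c\operatorname{dist}[y,S(u)]$$

whenever $(u,y)\in K_{\varepsilon,\delta_0}((\bar u,\bar y);(w,0))$ and $\operatorname{dist}[y,S(u)]\le\delta_0\|u-\bar u\|^2$.

**Lemma 3** *Let $w\ne0$ and $\eta=0$. If $S$ is Gfrerer regular relative to $(w,0)$, then there are $\delta,\kappa>0$ such that $C_{t,\delta}(\kappa)=\varnothing$ for all small $t$.*

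*Proof* Put $\delta:=\min\{\delta_0,\|w\|\}/4$. For small $t$, the set $U_{t,2\delta}\times V_{t,2\delta}$ lies in the above directional neighborhood, and $\|u-\bar u\|\ge t\|w\|/2$ on it. Let $(u,y)\in G_{t,\delta}$. For graph points $(u',y')$ near $(u,y)$ and for $y''$ near $y$, we obtain

$$\operatorname{dist}[u',S^{-1}(y'')]\le\frac{2c}{t\|w\|}\|y''-y'\|.$$

The Mordukhovich criterion gives $\operatorname{Reg}(u,y)\ge t\|w\|/(2c)$. □

**Lemma 4** *(a) Let $d_a$ be differentiable at $y$, with $d_a(y)>0$ and $\|\nabla d_a(y)\|\ge1/(\kappa t)$. If a point $u\in S^{-1}(y)$ nearest to $a$ satisfies $(u,y)\in G_{t,\delta}$, then $y\in C_{t,\delta}(\kappa;a)$.*

*If $S$ is tame, there is $L>0$ such that the following hold for all $t,\delta,\kappa,\alpha,\rho>0$ and all $a$.*

*(b) Every ball $B\subset C_{t,\delta}(\kappa;a)$ has radius at most $L\kappa t\operatorname{diam}d_a(B)$.*

*(c) Suppose that $\rho>L\alpha\kappa t^2$, and that $y+2\rho\mathbb B\subset S(u+\alpha t\mathbb B)$ for all $(u,y)\in G_{t,\delta}$. Then $C_{t,\delta}(\kappa;a)$ contains no ball of radius $\rho$. If $\dim\operatorname{gph}S\le m$, neither does $C_{t,\delta}(\kappa)$.*

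*Proof* (a) The function $(u',y')\mapsto\|u'-a\|-d_a(y')$ is nonnegative on $\operatorname{gph}S$ and vanishes at $(u,y)$. Its negative gradient there lies in $T_{\operatorname{gph}S}(u,y)^\circ$. This gives (6) with $\lambda=-\nabla d_a(y)$.

(b) By (T2), choose the point $u=h(y)$ in Definition 2 as a tame function of $y\in B$. At almost every $y$, the mapping $h$ is differentiable, and the subspace $\{(h'(y)z,z)\mid z\in\mathbb R^m\}$ lies in $T_{\operatorname{gph}S}(u,y)$. Hence (6) forces

$$\lambda=h'(y)^\top\frac{a-u}{\|a-u\|}=-\nabla d_a(y).$$

So $\|\nabla d_a\|\ge1/(\kappa t)$ almost everywhere on $B$. Apply Lemma 1(b) to the family $d_a$.

(c) If $B\subset C_{t,\delta}(\kappa;a)$ has radius $\rho$, the assumed inclusion gives $\operatorname{diam}d_a(B)\le\alpha t$. This contradicts (b).

Now let $\dim\operatorname{gph}S\le m$, and let $B\subset C_{t,\delta}(\kappa)$ have radius $\rho$. Choose $h(y)$, tamely in $(t,\delta,\kappa,y)$, with $(h(y),y)\in G_{t,\delta}$ and $\operatorname{Reg}(h(y),y)\le\kappa t$. By (T4), for almost every $y\in B$, the mapping $h$ is $C^1$ near $y$ and $\operatorname{gph}S$ is an $m$-dimensional manifold near $(h(y),y)$. (This generic structure is also used in [8].) The normal space then consists of the pairs $(\xi,-h'(y)^\top\xi)$, whence

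$$\|h'(y)\|=1/\operatorname{Reg}(h(y),y)\ge1/(\kappa t).$$

By (T3) and (T4), some $y_0\in B$ has at most $k$ preimages, with $k$ depending only on $S$. By assumption, every point of $h(B)$ lies within $\alpha t$ of one of them. So each component of $h$ maps $B$ onto a set of measure at most $2k\alpha t$. Lemma 1(b) now bounds $1/(\kappa t)$ by a fixed multiple of $\alpha t/\rho$. This is a contradiction once $L$ is large enough. □

In (b) we always have $\operatorname{diam}d_a(B)\le2\delta t$. Hence **every** tame mapping satisfies $\operatorname{inr}C_{t,\delta}(\kappa;a)=O(\kappa t^2)$, which is a bound of Yomdin's type.

## 4 Main Covering Results

Our main result says that any improvement of this automatic bound turns openness into covering, and that the improvement is necessary.

**Theorem 1** *Let $S$ be tame, fix $\delta>0$, and put $a_t:=\bar u+tw$. Then $S$ is 2-covering relative to $(w,\eta)$ if and only if it is asymptotically open relative to $(w,\eta)$ and*

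$$\lim_{t,\kappa,\sigma\searrow0}\frac{\operatorname{inr}\big(C_{t,\delta}(\kappa;a_t)\cap(Y_{t,\sigma}+\sigma t^2\mathbb B)\big)}{\kappa t^2}=0. \tag{7}$$

*Proof* Write $d_t:=d_{a_t}$. Note that $d_t(y)\le\beta t$ means $y\in S(U_{t,\beta})$.

A 2-covering mapping is clearly asymptotically open. Given $\alpha>0$, it also satisfies $d_t\le\alpha t$ on $Y_{t,\sigma}+\sigma t^2\mathbb B$ for all small $t,\sigma$. By Lemma 4(b), the quotient in (7) is then at most $L\alpha$. This proves necessity.

For sufficiency, assume both conditions. Suppose that for some $\alpha\in(0,\delta]$ no $\sigma$ satisfies Definition 1(a).

*Step 1: a tame family of counterexamples.* Call a pair $(t,\beta)$ *bad* if there are $y\in V_{t,\beta}$, $y'\in y+\beta t^2\mathbb B$ and $\varepsilon>0$ such that

$$d_t\le\beta t\ \text{ on }y+\varepsilon t^2\mathbb B,\qquad d_t>\alpha t\ \text{ on }y'+\varepsilon t^2\mathbb B.$$

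A bad pair stays bad when $\beta$ increases.

Given $\beta>0$, take $\sigma\le\beta/2$ from Definition 1(b), applied with $\beta$ in place of $\alpha$. By supposition, there are $t\le\sigma$, $y_0\in Y_{t,\sigma}$ and $y'\in y_0+\sigma t^2\mathbb B$ with $d_t(y')>\alpha t$. This inequality persists near $y'$, and $y_0$ can be approximated by points $y\in\operatorname{int}S(U_{t,\beta})$. Hence $(t,\beta)$ is bad.

The tame function $t\mapsto\min\{1,\inf\{\beta\mid(t,\beta)\text{ is bad}\}\}$ therefore has lower limit $0$ at $0$. By (T1), there is $k\in\mathbb N$ such that $(t,r)$ is bad for all small $t$, where $r:=t^{1/k}$. By (T2), choose the corresponding $y(t),y'(t),\varepsilon(t)$ tamely. By (T1), we may decrease $\varepsilon(t)$ to $\varepsilon:=t^\ell\le r$, with $\ell\in\mathbb N$. Put

$$\psi_t(z):=\min\{\alpha,\ t^{-1}d_t(y(t)+t^2z)\},\qquad z_t:=t^{-2}(y'(t)-y(t)).$$

Then $\|z_t\|\le r$, $\psi_t\le r$ on $\varepsilon\mathbb B$, and $\psi_t=\alpha$ on $z_t+\varepsilon\mathbb B$.

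Let $\Gamma_{t,\xi}$ be the paths (5) for the points $0$ and $z_t$. Let $Z_t$ be the set of points near which $\psi_t$ is not $C^1$; it is closed and thin by (T4). Put $M_t:=\exp(\log^2t)$, which eventually exceeds every power of $1/t$. Define $g_t(z):=\|\nabla\psi_t(z)\|$ if $z\notin Z_t$ and this norm is at most $M_t$, and $g_t(z):=0$ otherwise.

*Step 2: for almost all $\xi\in\mathbb B$, we have $\liminf_{t\searrow0}\int_{\Gamma_{t,\xi}}g_t>0$.* For $j\in\mathbb N$, let $\sigma_j$ correspond to $1/j$ in Definition 1(b), and put

$$E_{t,j}:=\{z\mid y(t)+t^2z\in Y_{t,\sigma_j}\setminus\operatorname{int}S(U_{t,1/j})\}.$$

Fix $j$ and a small $t$. By Lemma 2(a), for almost all $\xi$ the path $\Gamma_{t,\xi}$ misses $E_{t,j}$, and the set $\Gamma_{t,\xi}^{-1}(Z_t)$ is countable, hence finite by tameness. The pairs $(t,\xi)$ for which this fails form a tame set. By Fubini's theorem, for almost all $\xi$ it fails only on a null, hence finite, set of small $t$. So almost every $\xi$ has both properties for each $j$ once $t$ is small enough. Fix such a $\xi$, and put $f_t:=\psi_t\circ\Gamma_{t,\xi}$.

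For small $t$, the set $\Gamma_{t,\xi}^{-1}(Z_t)\cup\{-1,0,1\}$ consists of points $s_0(t)<\dots<s_q(t)$, where $q$ is constant and the $s_i$ are tame. By (T1), the value $f_t(s_i(t))$ and the one-sided limits $f_t(s_i(t)\pm)$ converge as $t\searrow0$. Call their limits $c_i$ and $c_i^\pm$. Since $c_0=0$ and $c_q=\alpha$, there is $i$ with $c_i=0<c_{i+1}$. Lower semicontinuity gives $c_{i+1}^-\ge c_{i+1}$.

We claim that $c_i^+=0$. Fix $j$, and consider $x:=y(t)+t^2\Gamma_{t,\xi}(s_i(t))$. For small $t$, we have $d_t(x)\le\sigma_jt$ because $c_i=0$, and $x\in V_{t,\sigma_j}$ because $r\to0$. So $x\in Y_{t,\sigma_j}$. As the path misses $E_{t,j}$, it follows that $x\in\operatorname{int}S(U_{t,1/j})$. Thus $c_i^+\le1/j$ for every $j$, proving the claim.

Consequently, for small $t$ we can choose tamely a compact interval $I_t\subset(s_i(t),s_{i+1}(t))$ across which $f_t$ increases by at least $c_{i+1}/2$. The maximum of $\|\nabla\psi_t\|$ on $\Gamma_{t,\xi}(I_t)$ is a finite tame function of $t$. By (T1), it is less than $M_t$ for small $t$. Hence $\int_{\Gamma_{t,\xi}}g_t\ge c_{i+1}/2$ for small $t$.

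*Step 3: the mean of these integrals tends to $0$.* Let $t$ be small, and let $z\in3r\mathbb B\setminus Z_t$ satisfy $\|\nabla\psi_t(z)\|\ge1/\kappa$. Then $z$ is not an extremum of $\psi_t$, so $0<\psi_t(z)<\alpha\le\delta$. Lemma 4(a) and $y(t)\in Y_{t,r}$ give

$$y(t)+t^2z\in C_{t,\delta}(\kappa;a_t)\cap(Y_{t,3r}+3rt^2\mathbb B).$$

Consider the supremum of the quotient in (7), taken with $\sigma=3r$, over $\kappa\in(0,\sqrt r\,]$. It is a tame function of $t$ that tends to $0$. By (T1), it is at most $t^\mu$ for some $\mu>0$. Hence, for $s\ge r^{-1/2}$, the set

$$\{z\in3r\mathbb B\setminus Z_t\mid\|\nabla\psi_t(z)\|\ge s\}$$

has inradius at most $t^\mu/s$. These sets form a tame family. By Lemma 1(a), every ball $B\subset3r\mathbb B$ of radius $\rho$ satisfies

$$\operatorname{av}_Bg_t\le r^{-1/2}+\int_{r^{-1/2}}^{M_t}\frac{Lt^\mu}{s\rho}\,ds\le r^{-1/2}+\frac{Lt^\mu\log^2t}{\rho}.$$

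Lemma 2(b) now yields

$$\frac1{|\mathbb B|}\int_{\mathbb B}\Big(\int_{\Gamma_{t,\xi}}g_t\Big)d\xi\le3\sqrt r+3Lt^\mu(\log^2t)\log(1+t^{-\ell})\longrightarrow0.$$

By Fatou's lemma, this contradicts Step 2. □

For graphs of dimension at most $m$, the multipliers in (6) can be replaced by the least singular value function. This class includes continuous square systems and variational inequalities.

**Theorem 2** *Let $S$ be tame with $\dim\operatorname{gph}S\le m$. The following are equivalent:*

*(a) $S$ is 2-covering relative to every direction near $(w,\eta)$.*

*(b) $S$ is asymptotically open relative to every direction near $(w,\eta)$, and for some $\delta>0$,*

$$\operatorname{inr}C_{t,\delta}(\kappa)=o(\kappa t^2)\qquad\text{as }t,\kappa\searrow0. \tag{8}$$

*The implication (b) ⇒ (a) holds without the restriction on the dimension.*

*Proof* For a direction within $\delta/2$ of $(w,\eta)$, the sets in (7), formed with $\delta/2$, lie in $C_{t,\delta}(\kappa)$. So (b) implies (a) by Theorem 1.

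Conversely, let $S$ be 2-covering relative to all directions in $Q:=(w+\delta\mathbb B)\times(\eta+\delta\mathbb B)$, and fix $\alpha>0$. Apply Definition 1(a) at each point of $Q$ with $\alpha/2$, taking $\sigma\le\alpha/2$. Finitely many of the resulting open $\sigma$-neighborhoods cover $Q$. With $\gamma$ the least of their radii, we get

$$y+\gamma t^2\mathbb B\subset S(u+\alpha t\mathbb B)\qquad\forall t\le\gamma,\ \forall(u,y)\in G_{t,\delta}.$$

If $4L\alpha\kappa\le\gamma$, then Lemma 4(c) with $\rho=2L\alpha\kappa t^2$ gives $\operatorname{inr}C_{t,\delta}(\kappa)\le2L\alpha\kappa t^2$. Since $\alpha$ is arbitrary, (8) follows. □

We now drop tameness. The next lemma reduces covering to an averaged gradient bound.

**Lemma 5** *Let $S$ be almost open on $G_{t,\delta}$. Take $(u,y)\in G_{t,\delta/2}$, $0<\alpha\le\delta/2$ and $0<r\le\delta t/10$. Suppose that $\psi:=\min\{\alpha t,d_u\}$ is locally Lipschitz at all points of $y+4r\mathbb B$ outside a closed thin set. Suppose further that $\operatorname{av}_B\|\nabla\psi\|\le A(\rho)$ for all balls $B\subset y+4r\mathbb B$ of radius $\rho\le r$, where $3\int_0^rA<\alpha t$. Then $y+r\mathbb B\subset S(u+\alpha t\mathbb B)$.*

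*Proof* Let $z\in y+4r\mathbb B\subset\operatorname{int}V_{t,\delta}$. If $\psi(z)=\alpha t$, then the lower semicontinuous function $\psi$ is maximal at $z$, hence continuous there. Otherwise, a point $u_z\in S^{-1}(z)$ nearest to $u$ satisfies $(u_z,z)\in G_{t,\delta}$, and

$$\psi(z')-\psi(z)\le\operatorname{dist}[u_z,S^{-1}(z')]\qquad\forall z'. \tag{9}$$

So $\psi$ is continuous at $z$ whenever $S$ is open at $(u_z,z)$. Thus $\psi$ is continuous on $y+4r\mathbb B$ outside an $\mathcal H^{m-1}$-null set.

Suppose the claim fails. Since $S(u+\alpha t\mathbb B)$ is closed, there is $y'$ with $\|y'-y\|<r$ and $\psi=\alpha t$ near $y'$. Take $\beta>0$ with $\beta+3\int_0^rA<\alpha t$. Take a graph point $(\tilde u,\tilde y)$ at which $S$ is open, with $\|\tilde u-u\|<\beta$ and $\|\tilde y-y\|<r-\|y'-y\|$. Then $\psi\le\beta$ near $\tilde y$. Apply Lemma 2(c) to $\tilde y$ and $y'$, with a radius in $(\|y'-\tilde y\|,r)$ and a small $\varepsilon$. This gives $\alpha t-\beta\le3\int_0^rA$, a contradiction. □

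For fixed $\delta$, define the worst regularity modulus over $z$, and its largest mean at scale $\rho$, by

$$R_t(z):=\sup\{1/\operatorname{Reg}(u,z)\mid(u,z)\in G_{t,\delta}\},\qquad A_t(\rho):=\sup_{z\in\mathbb R^m}\operatorname{av}_{z+\rho\mathbb B}R_t,$$

with $\sup\varnothing:=0$. The function $R_t$ is upper semicontinuous, because $\{R_t\ge1/(\kappa t)\}=C_{t,\delta}(\kappa)$.

**Theorem 3** *Let $S$ be any mapping whose graph is closed around $(\bar u,\bar y)$. Suppose that, for all small $t$, $S$ is almost open on $G_{t,\delta}$ and $C_{t,\delta}(0)$ is thin. Then, for these $t$ and all $(u,y)\in G_{t,\delta/2}$, $0<\alpha\le\delta/2$ and $0<r\le\delta t/10$,*

$$3\int_0^rA_t(\rho)\,d\rho<\alpha t\quad\Longrightarrow\quad y+r\mathbb B\subset S(u+\alpha t\mathbb B).$$

*In particular, $S$ is 2-covering relative to $(w,\eta)$ if $t^{-1}\int_0^{\sigma t^2}A_t\to0$ as $t,\sigma\searrow0$.*

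*Proof* Let $\psi$ be as in Lemma 5. On the open set $\operatorname{int}V_{t,\delta}\setminus C_{t,\delta}(0)$, the estimates (4) and (9) give

$$\limsup_{z'\to z}\frac{\psi(z')-\psi(z)}{\|z'-z\|}\le R_t(z)<\infty.$$

This is also true where $\psi$ takes its largest possible value $\alpha t$. Hence $\psi$ is continuous on that set, and its upper Dini derivatives are locally bounded above. It is therefore locally Lipschitz there, with $\|\nabla\psi\|\le R_t$. Lemma 5 applies with $A=A_t$.

For the last claim, use the implication with $\alpha/2$ in place of $\alpha$, and with $r=\sigma t^2$ for a small $\sigma\le\alpha/2$. □

Under Gfrerer regularity, Lemma 3 gives $C_{t,\delta}(0)=\varnothing$ and $A_t\le1/(\kappa t)$, and $S$ is open at all points of $G_{t,\delta}$. So Theorem 3 contains [14, Theorem 3]. It also allows critical points and unbounded moduli, as the next statement makes explicit.

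**Corollary 1** *In addition to the assumptions of Theorem 3, let $p>1$ and $c,\tau>0$ be such that*

$$|C_{t,\delta}(\kappa)\cap B|\le c\,\kappa^pt^2\,|B|/\rho \tag{10}$$

*for all $t,\kappa\in(0,\tau]$ and all balls $B$, where $\rho$ is the radius of $B$. Then there is $\gamma>0$ such that*

$$y+\gamma\,\alpha^{p/(p-1)}t^2\,\mathbb B\subset S(u+\alpha t\mathbb B) \tag{11}$$

*for all small $t$, all $(u,y)\in G_{t,\delta/2}$, and all $\alpha\in(0,\delta/2]$.*

*Proof* For $\rho\le\tau^pt^2$, put $s_0:=(t^2/\rho)^{1/p}\ge1/\tau$. By (10),

$$t\operatorname{av}_BR_t\le s_0+\int_{s_0}^\infty\frac{ct^2}{s^p\rho}\,ds=\Big(1+\frac c{p-1}\Big)\Big(\frac{t^2}\rho\Big)^{1/p}. \tag{12}$$

For $r=\gamma\alpha^{p/(p-1)}t^2$ with small $\gamma$, the integral $\int_0^rA_t$ is thus at most a constant times $\gamma^{1-1/p}\alpha t$. Decrease $\gamma$ and apply Theorem 3. □

For tame mappings, the exponent in (11) is determined exactly by the near-critical values.

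**Theorem 4** *Let $S$ be tame and $p>1$. The following are equivalent:*

*(a) There are $\delta,\gamma>0$ such that (11) holds for all small $t$, all $(u,y)\in G_{t,\delta}$, and all $\alpha\in(0,\delta]$.*

*(b) There are $\delta,c,\tau>0$ such that, for all $t,\kappa\in(0,\tau]$, the mapping $S$ is almost open on $G_{t,\delta}$ and*

$$\operatorname{inr}C_{t,\delta}(\kappa;a)\le c\,\kappa^pt^2\qquad\forall a\in U_{t,\delta}.$$

*If $\dim\operatorname{gph}S\le m$, then $C_{t,\delta}(\kappa;a)$ may be replaced in (b) by $C_{t,\delta}(\kappa)$.*

*Proof* Under (a), $S$ is open at all points of $G_{t,\delta}$. For small $\kappa$, put $\alpha:=(3L\kappa/\gamma)^{p-1}$ and

$$\rho:=\tfrac12\gamma\alpha^{p/(p-1)}t^2=\tfrac32L\alpha\kappa t^2.$$

Lemma 4(c) bounds the inradius in either version of (b) by $\rho$, which is a constant multiple of $\kappa^pt^2$.

Now assume (b) for the sets $C_{t,\delta}(\kappa;a)$, which is the weaker version. The function $\psi$ of Lemma 5 is tame, hence $C^1$ outside a closed thin set. By Lemma 4(a), the points of $y+4r\mathbb B$ with $\|\nabla\psi\|\ge1/(\kappa t)$ lie in $C_{t,\delta}(\kappa;u)$. By Lemma 1(a), the latter set satisfies (10) with $Lc$ in place of $c$. The computation (12) thus applies to $\|\nabla\psi\|$, and Lemma 5 gives (a) with $\delta/2$ in place of $\delta$. □

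*Remark 1* The last proof treats each $t$ separately, so it also applies with $t=1$, $(w,\eta)=(0,0)$ and small $\delta$. Hence a tame $S$ is open at order $p/(p-1)$ around $(\bar u,\bar y)$ if and only if, for some $\delta$, it is almost open on $G_{1,\delta}$ and $\operatorname{inr}C_{1,\delta}(\kappa;a)=O(\kappa^p)$ uniformly in $a\in U_{1,\delta}$. Up to the rate-free openness requirement, this answers the nondirectional form of the question in [5] for tame mappings and power rates. □

In the tame case, the square-root stability of [14, Proposition 3] follows without the derivability assumption made there.

**Corollary 2** *Let $S$ be tame and satisfy the conditions of Theorem 1 with $\eta=0$. Suppose that $\bar y+t_k^2x^k\in S(\bar u+t_kw^k)$ for some $t_k\searrow0$ and $(w^k,x^k)\to(w,x)$. Then every $\alpha>0$ admits $\beta>0$ such that $\bar y+t^2(x+\beta\mathbb B)\subset S(U_{t,\alpha})$ for all small $t$.*

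*Proof* The distance from $(w,x)$ to $\{(v,x')\mid\bar y+t^2x'\in S(\bar u+tv)\}$ is a tame function of $t$ with lower limit $0$. By (T1), it tends to $0$. Let $\sigma$ be as in Definition 1(a). For small $t$, there is then $x'\in x+\frac\sigma2\mathbb B$ with $\bar y+t^2x'\in Y_{t,\sigma}$. Take $\beta=\sigma/2$. □

## 5 Covering on a Closed Set for a Single-Valued Mapping

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, let $\Omega$ be closed, and let $\bar u\in\Omega$ satisfy $F(\bar u)=\bar y=0$. Put $S(u):=\{F(u)\}$ for $u\in\Omega$, and $S(u):=\varnothing$ otherwise. By [14, Section 5],

$$\operatorname{Reg}(u,F(u))=\varphi(u):=\min_{\|\lambda\|=1}\operatorname{dist}[0,F'(u)^\top\lambda+N_\Omega(u)].$$

Gfrerer regularity requires $\varphi(u)\ge ct$ on $G_{t,\delta}$. The next result lets $\varphi$ vanish, and neither $F$ nor $\Omega$ needs to be tame. An inequality similar to (13), with $\Lambda=\{0\}$, appears in Massey's work on Milnor fibrations [18].

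**Proposition 1** *Let $m\ge2$, let $\Lambda\subset\mathbb R^m$ be a nonempty closed tame set of dimension at most $m-2$, and let $0<\vartheta<1$ and $c,\delta>0$. Suppose that, for all small $t$ and all $(u,F(u))\in G_{t,\delta}$, we have $u\in\operatorname{cl}(\Omega\setminus F^{-1}(\Lambda))$ and*

$$\varphi(u)\ge c\,t\,\min\{1,\ t^{-2}\operatorname{dist}[F(u),\Lambda]\}^{\vartheta}. \tag{13}$$

*Then there is $\gamma>0$ such that*

$$F(u)+\gamma\alpha^{1/(1-\vartheta)}t^2\mathbb B\subset F\big((u+\alpha t\mathbb B)\cap\Omega\big)$$

*for all small $t$, all $(u,F(u))\in G_{t,\delta/4}$, and all $\alpha\in(0,\delta/4]$.*

*Proof* By (13), $S$ is open at the points of $G_{t,\delta}$ with $F(u)\notin\Lambda$. So $S$ is almost open on $G_{t,\delta/2}$. For $\kappa<c$, we also have

$$C_{t,\delta}(\kappa)\subset\Lambda+(\kappa/c)^{1/\vartheta}t^2\mathbb B.$$

The gradient of $\operatorname{dist}[\cdot,\Lambda]$ has norm $1$ almost everywhere, so Lemma 1(b) gives $\operatorname{inr}(\Lambda+s\mathbb B)\le Ls$. Lemma 1(a) then gives (10) with $p=1/\vartheta$. Apply Corollary 1 with $\delta/2$. □

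*Example 1* Let $\Omega=\mathbb R\times\mathbb C\times\mathbb C$, $\bar u=0$, $w=(1,0,0)$, $\eta=0$, and

$$F_1(s,a,b)=(s^2,\ a^2,\ sb),\qquad F_2(s,a,b)=(s^2,\ sa,\ ab).$$

Inverting the triangular Jacobians shows that, for both mappings, $\varphi$ lies between two constant multiples of $|a|$ on $U_{t,1/2}$. Both are singular along the whole ray $\mathbb R_+w$, so neither is Gfrerer regular relative to $(w,0)$.

Take $\Lambda=\mathbb R\times\{0\}\times\mathbb C$. Then $F_1$ satisfies (13) with $\vartheta=1/2$, and it is 2-covering. The mapping $F_2$ satisfies (13) with $\vartheta=1$, is almost open, and has $\operatorname{inr}C_{t,\delta}(\kappa)=O(\kappa t^2)$. It is not 2-covering, because $(t^2,0,\sigma t^2)$ has no preimage. Thus $\vartheta=1$ cannot be allowed, and $o$ cannot be replaced by $O$ in (7) or (8). □

## 6 Discussions

Example 1 shows that condition (7) cannot be dropped from Theorem 1. We now show that the remaining assumptions are needed as well. In the three examples below, $n=2$, $m=1$, $\Omega=\{u\mid|u_2|\le u_1/2\}$, $\bar u=0$, $F(0)=0$, $(w,\eta)=((1,0),0)$, and $\delta\le1/4$. The mapping $S$ is the restriction of the continuous function $F$ to $\Omega$.

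*Example 2 (openness)* For $F(u)=u_1|u_2|$, we have $C_{t,\delta}(\kappa)\subset\{0\}$ for small $\kappa$. So (7) and (8) hold. But $F\ge0=F(tw)$, and $S$ is not 2-covering. □

*Example 3 (polynomial boundedness)* Let $F(u)=u_1^{\,3+u_2/u_1}$. On $U_{t,\delta}$ with small $t$,

$$\operatorname{Reg}(u,F(u))\ge|\partial_2F(u)|=F(u)\,|\log u_1|/u_1>0.$$

Hence $S$ is metrically regular at all points of $G_{t,\delta}$, and $C_{t,\delta}(\kappa)\subset\big(0,\,2\kappa t^2/|\log2t|\,\big]$. So $S$ is asymptotically open and satisfies (7) and (8). Yet $F\ge0$ and $F(tw)=t^3$, so $S$ is not 2-covering.

By Miller's theorem [20], every o-minimal structure on the real field that is not polynomially bounded defines the exponential function, and with it this $F$. Theorem 1 is therefore valid in an o-minimal structure exactly when that structure is polynomially bounded. □

*Example 4 (dimension of the graph)* Let $F(u)=u_2^3/u_1-3u_1^3u_2$. As $t\searrow0$, the functions $t^{-2}F(tv)$ converge uniformly near $w$ to $v_2^3/v_1$, which is strictly increasing in $v_2$. By the intermediate value theorem, $S$ is 2-covering relative to all directions near $(w,0)$.

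At $u=(s,s^2)$, however, we have $F(u)=-2s^5$ and $\|\nabla F(u)\|=10s^4$. Let $s$ range over $|s-t|\le\delta t/2$ and take $\kappa=20t^3$. For small $t$, this gives

$$\operatorname{inr}C_{t,\delta}(\kappa)\ge5\delta t^5=\delta\kappa t^2/4.$$

Thus (8) is not necessary when $\dim\operatorname{gph}S=m+1$. This is the reason for using the multipliers (6) in Theorem 1. □

## 7 Application to Variational Inequalities

Let $S=f+N_P$, where $P\subset\mathbb R^m$ is nonempty, closed, convex and tame, and $f:\mathbb R^m\to\mathbb R^m$ is continuous and tame. This covers complementarity problems and KKT systems with tame data. Let $\Pi$ be the projection onto $P$, and let

$$\Phi(x):=f(\Pi x)+x-\Pi x$$

be Robinson's normal map [21]. The mapping $x\mapsto(\Pi x,\Phi(x))$ is a tame homeomorphism of $\mathbb R^m$ onto $\operatorname{gph}S$, so this graph has dimension $m$.

Call $x$ *regular* if $\Pi$ and $\Phi$ are $C^1$ near $x$ and $\det\Phi'(x)\ne0$. Put

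$$J_{t,\delta}(\kappa):=\big\{\Phi(x)\ \big|\ x\text{ regular},\ (\Pi x,\Phi(x))\in G_{t,\delta},\ \|\Pi'(x)\Phi'(x)^{-1}\|\ge1/(\kappa t)\big\}.$$

Under an orientation condition, openness is automatic and the criterion involves Jacobians only. The degree argument used for this is classical; compare [10].

**Proposition 2** *Suppose that, for some $\delta_0>0$ and all small $t$, $\det\Phi'(x)$ has the same nonzero sign at almost all $x$ with $(\Pi x,\Phi(x))\in G_{t,\delta_0}$. Then:*

*(a) $S$ is 2-covering relative to every direction near $(w,\eta)$ if and only if $\operatorname{inr}J_{t,\delta}(\kappa)=o(\kappa t^2)$ as $t,\kappa\searrow0$, for some $\delta>0$.*

*(b) For $p>1$, statement (a) of Theorem 4 holds if and only if $\operatorname{inr}J_{t,\delta}(\kappa)=O(\kappa^pt^2)$ as $t,\kappa\searrow0$, for some $\delta>0$.*

*Proof* Let $O$ be the open set of all $x$ with $(\Pi x,\Phi(x))\in\operatorname{int}(U_{t,\delta_0}\times V_{t,\delta_0})$, and let $O'$ be the set of its regular points. Then $\dim(O\setminus O')<m$, and $\det\Phi'$ has constant sign on $O'$.

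Let $D$ be the set of points of $O$ that are not isolated in their fiber under $\Phi$. Then $D\subset O\setminus O'$, so $D$ is nowhere dense. A tame set has only finitely many isolated points, so all nonempty fibers of $\Phi|_D$ are infinite. By (T4), $\Phi(D)$ is empty or has dimension at most $m-2$.

For $x\in O\setminus D$, take an arbitrarily small ball $W\subset O$ centered at $x$ with $\Phi(x)\notin\Phi(\partial W)$. The Brouwer degree of $\Phi$ on $W$ is constant on an open neighborhood $V$ of $\Phi(x)$. The nonempty open set $V\cap\Phi(O'\cap\operatorname{int}W)$ contains a point outside $\Phi(O\setminus O')$. All preimages of that point in $W$ contribute the same sign, so the degree is nonzero. Hence $V\subset\Phi(W)$, and $S$ is open at $(\Pi x,\Phi(x))$. It follows that $S$ is almost open on $G_{t,\delta}$ for $\delta<\delta_0$.

At a regular point $x$, the graph of $S$ is locally parametrized by $u=\Pi(\Phi^{-1}(y))$. Therefore $1/\operatorname{Reg}(\Pi x,\Phi(x))=\|\Pi'(x)\Phi'(x)^{-1}\|$. For $\delta<\delta_0$, the set $J_{t,\delta}(\kappa)$ is thus contained in $C_{t,\delta}(\kappa)$ and differs from it by a null set. By Lemma 1(a), the two inradii agree up to a constant factor. Theorems 2 and 4 complete the proof. □

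*Example 5* Consider the complementarity problem with $P=\mathbb R^2_+$ and

$$f(u)=(u_1^2-u_1u_2,\ u_2^2+u_1^3),$$

at $\bar u=\bar y=0$, for $(w,\eta)=((1,0),0)$ and small $\delta$. On $G_{t,\delta}$, the coordinate $x_1=u_1$ is of order $t$.

For $x_2<0$, we have $\Phi(x)=(x_1^2,\ x_1^3+x_2)$. Here $\det\Phi'>0$ and $\|\Pi'(\Phi')^{-1}\|=1/(2x_1)$, so these points do not contribute to $J_{t,\delta}(\kappa)$ for small $\kappa$.

For $x_2>0$, we have $\Phi=f$ and $\det f'(u)=2u_2(2u_1-u_2)+3u_1^3>0$. The least singular value is of order $u_2+t^2$. At $u=(t,t^2)$ it is of order $t^2$, so Gfrerer regularity fails by Lemma 3. A point $y=f(u)\in J_{t,\delta}(\kappa)$ has $u_2+t^2=O(\kappa t)$, and therefore

$$|y_2-y_1^{3/2}|=O(u_2^2+t^2u_2)=O(\kappa^2t^2).$$

Proposition 2(b) applies with $p=2$. Thus $y+\gamma\alpha^2t^2\mathbb B\subset S(u+\alpha t\mathbb B)$ for some $\gamma>0$, all small $t$ and $\alpha$, and all $(u,y)\in G_{t,\delta}$, after decreasing $\delta$ if necessary. □
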